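# Nonlinear network identifiability: The case of finitely many input levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the identifiability of networks with unknown analytic functions on the edges when every node is excited, but each excitation signal takes only finitely many values. The networks start at rest, and identifiability is considered among networks with fading memory. First, we show that no edge of an acyclic network can be identified. Then, we show that feedback changes the answer. We consider networks whose linearization is stable and satisfies a rank condition, and whose edge functions are not linear and have a limiting slope at $+\infty$. In the class of functions with nonvanishing derivative, binary signals of any sufficiently small amplitude identify such a network if and only if every node has a path to a measured node and every unmeasured node has at least two in-neighbors. A third, incommensurable level removes the second condition. Finally, under the same assumptions but without monotonicity, we show that the second condition can be replaced by three in-neighbors in the class of all analytic functions, and can be dropped in the class of polynomials.

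## I. Introduction

The edges of a networked system often have to be identified with a few sensors and with whatever signals the actuators can deliver. Many actuators are switches, and binary sequences are among the standard test signals of linear system identification [1]. It is therefore natural to ask how many input levels the identification of a nonlinear network requires.

Identifiability conditions for fully excited linear networks were obtained in [2]. For nonlinear functions on the edges, Vizuete and Hendrickx showed that measuring the sinks of a directed acyclic graph is necessary and sufficient when the functions are analytic, not linear, and zero at the origin [3]. This result has been extended to edges with memory and to graphs with cycles [4], to partial excitation [5], and to continuous time [6]. All these works use a continuum of input values or initial conditions. Other results concern the weights of networks whose nonlinearity is known [7], [8]. To the best of our knowledge, the recovery of unknown edge functions from finitely many input levels has not been studied.

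At first sight, this recovery should be impossible. A Volterra filter of degree $d$ already needs $d+1$ levels [9], and an analytic function has infinitely many coefficients. In addition, the arguments of [3] rely on shifting the argument of an edge function through a whole interval, while a binary signal provides a single shift.

We study here the model of [3] with inputs in a finite set. For acyclic networks the first impression is correct. With feedback, however, past inputs accumulate in the state, and the network can generate the missing values itself. We prove that, if the linearization is stable and satisfies a rank condition, then for inputs of small amplitude the signals of the in-neighbors of a node satisfy no analytic relation, even locally. The rank condition holds, for instance, when the linearization is invertible.

We use this fact to derive identifiability conditions, among networks with fading memory, for edge functions that are not linear and have a limiting slope at $+\infty$. For functions with nonvanishing derivative, the conditions are necessary and sufficient, and they depend on the arithmetic of the levels. With two levels, a node with a single in-neighbor must be measured. With three incommensurable levels, the sensors needed for arbitrary real inputs [4] are enough. We also treat general analytic functions and polynomials.

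The propagation of information from a measured node to its in-neighbors, and the use of periods, come from [3]. The set of states that we study is the attractor of an iterated function system [10]. Such attractors can lie on analytic curves or surfaces [11], so the absence of relations requires a proof. Attractors have been used as sets of uniqueness for fully observed chaotic systems in [12]. Here the system is contractive near its equilibrium, and a single node may be observed.

## II. Problem formulation

### A. Model class

Let $G$ be a known, weakly connected digraph with $n\ge2$ nodes. Self-loops are allowed but never needed. As in [3], the output of node $i$ is

$$y_i^k=\sum_{j\in\mathcal N_i}f_{i,j}(y_j^{k-1})+u_i^{k-1},\tag{1}$$

where $\mathcal N_i$ is the set of in-neighbors of $i$, and each $f_{i,j}$ is a nonzero function with $f_{i,j}(0)=0$. The network is at rest before the experiment. We denote by $f:\mathbb R^n\to\mathbb R^n$ the map with components $f_i(y)=\sum_jf_{i,j}(y_j)$.

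Each input takes its values in

$$U=aU_0,$$

where $U_0\subset\mathbb R$ is a finite set containing $0$ and $1$, and $a>0$ is the amplitude. The *binary case* is $U_0=\{0,1\}$. The levels are *commensurable* if $U_0\subset\mathbb Q$.

A *history* is a sequence $\omega$ of vectors of $U^n$, with the most recent one first. The set $\Omega$ of histories is compact in the product topology. We write $u\omega$ for the history obtained by placing $u\in U^n$ in front of $\omega$. For histories with finitely many nonzero terms, define

$$F(0)=0,\qquad F(u\omega)=f(F(\omega)+u).\tag{2}$$

Then $y_i^k=u_i^{k-1}+F_i(u^{k-2},u^{k-3},\dots)$. Thus, the measurement of node $i$ provides the function $F_i$ of [3], restricted to inputs in $U$.

**Definition 1 (Fading memory).** The network has fading memory if $F$ extends to a continuous function on $\Omega$.

This is the usual requirement that the influence of the remote past vanishes [13]. When it holds, (2) is valid on all of $\Omega$.

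### B. Identifiability

**Definition 2 (Classes of functions).** Let $\mathcal F_Z$ be the class of real analytic functions $h:\mathbb R\to\mathbb R$ with $h(0)=0$. Let $\mathcal F_M$ be the subclass of functions whose derivative has no zero, and let $\mathcal F_P$ be the subclass of polynomials.

Unlike [3], we do not require a Taylor series to converge on the whole line, so that $\tanh$ and $\arctan$ are included.

**Definition 3 (Network identifiable).** Consider a network with fading memory, edge functions in a class $\mathcal F$, and measured nodes $\mathcal N^m$. An edge $f_{i,j}$ is identifiable in $\mathcal F$ if $\tilde f_{i,j}=f_{i,j}$ for every network $\{\tilde f\}$ on $G$ that has fading memory, has edge functions in $\mathcal F$, and satisfies $\tilde F_\ell=F_\ell$ on $\Omega$ for all $\ell\in\mathcal N^m$. The network is identifiable if all its edges are.

**Remark 1 (One experiment).** Suppose that an input sequence contains every finite word over $U^n$, as an i.i.d. uniform sequence does almost surely. Its histories are dense in $\Omega$. By continuity, two networks with fading memory that give the same measurements for this one sequence have the same measured functions.

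### C. First results

In this subsection, the network has fading memory and the amplitude is arbitrary. A measured node is considered to have a path to itself.

**Proposition 1 (Cycles and sensors).** Let the edge functions belong to $\mathcal F\in\{\mathcal F_Z,\mathcal F_M,\mathcal F_P\}$.

1. If node $j$ cannot be reached from a cycle, no edge leaving $j$ is identifiable in $\mathcal F$. In particular, no edge of an acyclic network is identifiable.
2. If some node has no path to a measured node, the network is not identifiable in $\mathcal F$.

*Proof.* 1) By induction on the nodes upstream of $j$, the output $y_j$ takes its values in a finite set $Y\ni0$. Let $h(t)=\prod_{b\in Y}(t-b)$, multiplied by $e^{-t^2}$ unless $\mathcal F=\mathcal F_P$. For a suitable small $\varepsilon$, the function $\tilde f_{i,j}(t)=f_{i,j}(t+\varepsilon h(t))$ belongs to $\mathcal F$ and differs from $f_{i,j}$. It coincides with $f_{i,j}$ on $Y$, so no trajectory changes.

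2) Let $W$ be the set of nodes without a path to a measured node. No edge goes from $W$ to its complement, and at least one edge ends in $W$. Multiply all the edges that end in $W$ by a small $\varepsilon>0$. The outputs outside $W$ do not change. For the components in $W$, recursion (2) becomes a contraction on the continuous maps from $\Omega$ to $[-1,1]^W$, so the new network has fading memory. ∎

The next obstruction has no counterpart for real inputs in $\mathcal F_Z$.

**Proposition 2 (Single in-neighbor).** Let the edge functions belong to $\mathcal F\in\{\mathcal F_Z,\mathcal F_M\}$. If the levels are commensurable and an unmeasured node $j$ has exactly one in-neighbor, the network is not identifiable in $\mathcal F$.

*Proof.* Choose $\delta>0$ with $U\subset\delta\mathbb Z$, and let $\varphi(t)=t+\varepsilon\sin(2\pi t/\delta)$ with $\varepsilon$ small. This is an analytic diffeomorphism with $\varphi(0)=0$ and $\varphi(t+b)=\varphi(t)+b$ for $b\in U$. Set $\varphi_j=\varphi$, set $\varphi_i=\mathrm{id}$ for $i\ne j$, and define

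$$\tilde f_{i,\ell}=\varphi_i\circ f_{i,\ell}\circ\varphi_\ell^{-1}.$$

The sum in (1) has a single term at node $j$. Hence (2) gives $\tilde F_i=\varphi_i(F_i)$ for all $i$, by induction. The new network therefore has fading memory and the same measured functions. Some edge joins $j$ to another node, and this edge is modified for a suitable $\varepsilon$. ∎

Proposition 2 is related to the ambiguity caused by constant offsets in [3, Proposition 2]. The normalization at the origin removes constant offsets, but commensurable levels cannot detect periodic ones.

## III. Networks with feedback

### A. Signals generated by finitely many levels

Let $A=f'(0)$ be the matrix with entries $f_{i,j}'(0)$.

**Assumption 1 (Linearization).** The spectral radius of $A$ is smaller than 1. For every node $i$, the rows of $A^n$ indexed by $\mathcal N_i$ are linearly independent.

The rank condition holds if the principal submatrix of $A$ on the nodes that are not sinks is invertible, because the columns of the sinks are zero. If these nodes can be partitioned into directed cycles, the determinant of that submatrix is a nonzero polynomial in the slopes $f_{i,j}'(0)$. The rank condition then holds for almost all slopes.

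For a set of nodes $S$, we write $F_S=(F_j)_{j\in S}$.

**Definition 4 (Free set).** A set $S$ is free if the following holds. Whenever $O\subset\Omega$ is open and nonempty, $\Psi$ is analytic on a connected open subset of $\mathbb R^S$ containing $F_S(O)$, and $\Psi(F_S)=0$ on $O$, we have $\Psi=0$.

Every subset of a free set is free.

**Proposition 3 (Absence of analytic relations).** Let the edge functions belong to $\mathcal F_Z$ and satisfy Assumption 1. There is $a_0>0$, depending only on $f$ and $U_0$, such that for $0<a<a_0$ the network has fading memory and every nonempty $\mathcal N_i$ is free.

*Proof.* See Appendix A. ∎

The function $\Psi$ may depend on $a$ and may be defined only on a very small set. This will allow us to compare the network with all the alternative networks at one fixed amplitude.

**Example 1 (Rank condition).** Consider the edges $1\to2$, $1\to3$, $2\to1$, $3\to1$, all with the function $(t+\tanh t)/8$. The linearization is stable, but the rank condition fails and $F_2=F_3$. With binary inputs, adding $\varepsilon\sin(2\pi t/a)$ to $f_{1,2}$ and subtracting it from $f_{1,3}$ changes no trajectory. For small $\varepsilon$, the functions remain in $\mathcal F_M$. Thus, without the rank condition, even the measurement of all the nodes can be insufficient.

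### B. Information provided by a measurement

**Assumption 2 (Edge functions).** Each $f_{i,j}$ belongs to $\mathcal F_Z$ and is not linear, and $f_{i,j}'(t)$ has a limit in $[-\infty,+\infty]$ as $t\to+\infty$.

This covers nonlinear polynomials, exponentials and the usual smooth activation functions. Assumptions 1 and 2 are imposed only on the true network. We write $\Delta_bh(t)=h(t+b)-h(t)$.

**Lemma 1.** If $h$ satisfies Assumption 2, then $h'$ is not periodic. For $b\neq0$, the function $\Delta_bh$ has a limit in $[-\infty,+\infty]$ at $+\infty$ and is neither constant nor periodic.

*Proof.* A continuous periodic function with a limit at $+\infty$ is constant. This proves the claim for $h'$. The function $\Delta_bh(t)=\int_t^{t+b}h'$ has a limit. If it were periodic, it would be constant, and $h'$ would have period $b$. ∎

From now on, Assumptions 1 and 2 hold and $0<a<a_0$. We denote by $\{\tilde f\}$ a network on $G$ with fading memory and edge functions in $\mathcal F_Z$.

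**Lemma 2 (Local matching).** Suppose that $F_i=\tilde F_i$. There is an open dense set $\Omega_i\subset\Omega$ with the following property. For $j\in\mathcal N_i$ and $\omega_0\in\Omega_i$, there are an analytic function $\theta$ on an open interval $I\ni F_j(\omega_0)$ and a constant $c$ such that $\tilde F_j=\theta(F_j)$ near $\omega_0$ and

$$f_{i,j}(t+b)=\tilde f_{i,j}(\theta(t)+b)+c\qquad\text{for all }t\in I,\ b\in U.\tag{3}$$

*Proof.* By (2), for every $u\in U^n$ we have on $\Omega$

$$\sum_{j\in\mathcal N_i}\left[f_{i,j}(F_j+u_j)-\tilde f_{i,j}(\tilde F_j+u_j)\right]=0.\tag{4}$$

Changing only $u_j$ gives

$$\Delta_bf_{i,j}(F_j)=\Delta_b\tilde f_{i,j}(\tilde F_j),\qquad b\in U.\tag{5}$$

Let $\Omega_i$ be the open set where $(\Delta_a\tilde f_{i,j})'(\tilde F_j)\ne0$ for all $j\in\mathcal N_i$. Suppose that one of these derivatives vanishes on a nonempty open set $O$. The function $\tilde F_j$ is bounded, and an analytic function has finitely many critical values on a compact interval. By (5), $\Delta_af_{i,j}(F_j)$ then takes finitely many values $v_1,\dots,v_q$ on $O$. Since $\{j\}$ is free, $\prod_r(\Delta_af_{i,j}-v_r)=0$ identically, which contradicts Lemma 1. Hence $\Omega_i$ is dense.

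Near $\omega_0\in\Omega_i$, equation (5) with $b=a$, the inverse function theorem and the continuity of $F$ and $\tilde F$ give $\tilde F_j=\theta_j(F_j)$, with $\theta_j$ analytic on an interval $I_j$. Since $\mathcal N_i$ is free, (4) with $u=0$ yields

$$\sum_{j\in\mathcal N_i}\left[f_{i,j}(t_j)-\tilde f_{i,j}(\theta_j(t_j))\right]=0\quad\text{on }\prod_jI_j.$$

Each term is therefore constant. In the same way, (5) yields $\Delta_bf_{i,j}=(\Delta_b\tilde f_{i,j})\circ\theta_j$ on $I_j$. Adding the two relations gives (3). ∎

**Corollary 1.** Suppose that every node has a path to a measured node and that $F_\ell=\tilde F_\ell$ for $\ell\in\mathcal N^m$. Suppose also that $F_i=\tilde F_i$ implies $F_j=\tilde F_j$ for every unmeasured $j\in\mathcal N_i$. Then $\{\tilde f\}=\{f\}$.

*Proof.* Following the paths backwards from the measured nodes, we obtain $F=\tilde F$. In Lemma 2, we then have $\theta=\mathrm{id}$, because $\{j\}$ is free. Thus $f_{i,j}-\tilde f_{i,j}$ is constant, and it vanishes at $0$. ∎

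## IV. Monotone functions

In the class $\mathcal F_M$, the local functions of Lemma 2 are restrictions of a single global function.

**Lemma 3 (Extension).** Let $h,g\in\mathcal F_M$, with $h$ satisfying Assumption 2. Suppose that $h(t+b)=g(\theta(t)+b)+c$ for $b\in U$ and $t$ in an open interval $I$. Then $\theta$ extends to an analytic diffeomorphism $\varphi$ of $\mathbb R$ such that $\varphi(t+b)=\varphi(t)+b$ for all $b\in U$. Moreover, $\varphi$ is the same for all such $\theta$, $I$ and $c$.

*Proof.* See Appendix B. ∎

The next lemma shows that two in-neighbors exclude the periodic offsets of Proposition 2.

**Lemma 4 (Periodic functions).** Let $g$ and $h$ satisfy Assumption 2, and let $p:\mathbb R\to\mathbb R$ be analytic with period $a$. If

$$\sum_{\varepsilon,\eta\in\{0,1\}}(-1)^{\varepsilon+\eta}\,p\big(g(s+\varepsilon a)+h(t+\eta a)\big)=0\tag{6}$$

for all $s,t\in\mathbb R$, then $p$ is constant.

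*Proof.* See Appendix C. ∎

**Theorem 1 (Monotone functions).** Consider a network with edge functions in $\mathcal F_M$ that satisfies Assumptions 1 and 2, and let $0<a<a_0$.

1. With commensurable levels, and in particular in the binary case, the network is identifiable in $\mathcal F_M$ if and only if every node has a path to a measured node and every unmeasured node has at least two in-neighbors.
2. If $U_0$ contains an irrational number, the network is identifiable in $\mathcal F_M$ if and only if every node has a path to a measured node.

*Proof.* Necessity follows from Propositions 1 and 2. For sufficiency, we use Corollary 1. Let $F_i=\tilde F_i$ and let $j\in\mathcal N_i$ be unmeasured.

By Lemmas 2 and 3, there is a single function $\varphi$ such that $\tilde F_j=\varphi(F_j)$ on $\Omega_i$. By density and continuity, this equality holds on $\Omega$. The function $p=\varphi-\mathrm{id}$ is analytic, and every nonzero element of $U$ is one of its periods. Evaluating at the zero history gives $p(0)=0$. It remains to show that $p$ is constant.

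In case 2, the periods of $p$ form a dense subgroup of $\mathbb R$, so $p$ is constant.

In case 1, choose distinct nodes $\ell,m\in\mathcal N_j$. Let $u^{\varepsilon\eta}$ have entry $\varepsilon a$ at $\ell$, entry $\eta a$ at $m$, and zeros elsewhere. In the expression of $F_j(u\omega)$ given by (2), no term depends on both $u_\ell$ and $u_m$. Hence

$$\sum_{\varepsilon,\eta}(-1)^{\varepsilon+\eta}F_j(u^{\varepsilon\eta}\omega)=0,$$

and the same holds for $\tilde F_j$. Subtracting the two equalities, we obtain

$$\sum_{\varepsilon,\eta}(-1)^{\varepsilon+\eta}\,p\Big(\sum_{q\in\mathcal N_j}f_{j,q}\big(F_q(\omega)+u_q^{\varepsilon\eta}\big)\Big)=0.$$

Since $\mathcal N_j$ is free, this remains true when the $F_q(\omega)$ are replaced by arbitrary real numbers. Setting those with $q\ne\ell,m$ to zero gives (6) with $g=f_{j,\ell}$ and $h=f_{j,m}$. By Lemma 4, $p$ is constant. ∎

**Remark 2 (Unknown topology).** Theorem 1 remains valid if the alternative network may have any graph on the same nodes. Indeed, (5) holds with the zero function on absent edges, while $\Delta_ah$ never vanishes for $h\in\mathcal F_M$. Thus $F_i=\tilde F_i$ forces node $i$ to have the same in-neighbors in both networks.

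**Example 2 (Triangle and ring).** Consider three nodes joined by all six edges, each with the function $\frac14\tanh t$. The eigenvalues of $A$ are $\frac12,-\frac14,-\frac14$, so Assumption 1 holds. Small binary inputs and the measurement of any one node identify the six functions in $\mathcal F_M$.

Consider now a directed ring of $n$ nodes with the same functions. Assumption 1 holds again, but every node has a single in-neighbor. For small $a$, the levels $\{0,a\}$ or $\{0,a,2a\}$ require $n$ sensors, whereas the levels $\{0,a,\sqrt2\,a\}$ require only one.

## V. Non-monotone functions

Without monotonicity, the proof of Lemma 3 does not apply. A third in-neighbor allows us to work directly with the local functions of Lemma 2.

**Theorem 2 (General analytic functions).** Consider a network that satisfies Assumptions 1 and 2, and let $0<a<a_0$. If every node has a path to a measured node and every unmeasured node has at least three in-neighbors, then the network is identifiable in $\mathcal F_Z$. In particular, binary inputs are sufficient.

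*Proof.* We use Corollary 1. Let $F_i=\tilde F_i$, let $j\in\mathcal N_i$ be unmeasured, and choose distinct $\ell,m\in\mathcal N_j$.

Fix $u\in U^n$, and choose levels $u_\ell'\neq u_\ell$ and $u_m'\ne u_m$. Let $u^{\varepsilon\eta}$ be obtained from $u$ by replacing $u_\ell$ with $u_\ell'$ if $\varepsilon=1$, and $u_m$ with $u_m'$ if $\eta=1$. The histories $\omega$ for which all four $u^{\varepsilon\eta}\omega$ belong to $\Omega_i$ form an open dense set. Near such a history, Lemma 2 provides four analytic functions $\theta_{\varepsilon\eta}$ with

$$\tilde F_j(u^{\varepsilon\eta}\omega)=\theta_{\varepsilon\eta}\big(F_j(u^{\varepsilon\eta}\omega)\big).$$

The alternating sum of the left-hand sides is zero. Since $\mathcal N_j$ is free, we obtain

$$\sum_{\varepsilon,\eta}(-1)^{\varepsilon+\eta}\,\theta_{\varepsilon\eta}\big(g_\varepsilon(s)+h_\eta(t)+z\big)=0\tag{7}$$

for $(s,t,z)$ in an open box. Here $g_\varepsilon(s)=f_{j,\ell}(s+u_\ell^{\varepsilon0})$ and $h_\eta(t)=f_{j,m}(t+u_m^{0\eta})$. The variable $z$ is the contribution of the other in-neighbors. It ranges over an interval because there is at least one of them.

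In what follows, each $\theta_{\varepsilon\eta}$ is evaluated at its argument in (7). Differentiating (7) with respect to $z$ and to $t$ gives

$$\theta_{11}'-\theta_{01}'=\theta_{10}'-\theta_{00}',\qquad h_1'\,(\theta_{11}'-\theta_{01}')=h_0'\,(\theta_{10}'-\theta_{00}').$$

By Lemma 1, $h_1'-h_0'$ is not identically zero, so $\theta_{10}'=\theta_{00}'$. Differentiating this equality with respect to $z$ and to $s$ gives $\theta_{10}''=\theta_{00}''$ and $g_1'\theta_{10}''=g_0'\theta_{00}''$. Since $g_1'-g_0'$ is not identically zero, $\theta_{00}''=0$.

Write $\theta_{00}(t)=\alpha t+\beta$. Then (3) holds for all real $t$ by analyticity, and $\alpha\neq0$ because $f_{i,j}$ is not constant. The cases $b=a$ and $b=0$ give

$$f_{i,j}(t+a)=\tilde f_{i,j}(\alpha t+\beta+a)+c=f_{i,j}(t+a/\alpha).$$

Since $f_{i,j}'$ is not periodic, $\alpha=1$. It follows that $\Delta_af_{i,j}(t)=\Delta_a\tilde f_{i,j}(t+\beta)$ for all $t$. At most one $\beta$ has this property, because $\Delta_af_{i,j}$ is not periodic.

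As $u$ was arbitrary, $\tilde F_j=F_j+\beta$ on a dense subset of $\Omega$, and hence on $\Omega$. The zero history gives $\beta=0$. ∎

For polynomials, no condition on the number of in-neighbors is needed.

**Lemma 5 (Polynomials).** Let $h$ and $g$ be nonconstant polynomials with $\deg h\geq2$. If an analytic function $\theta$ satisfies $h(t+b)=g(\theta(t)+b)+c$ on an interval for $b\in\{0,a\}$, then $\theta(t)-t$ is constant.

*Proof.* See Appendix D. ∎

**Proposition 4 (Polynomial functions).** Consider a network whose edge functions are in $\mathcal F_P$, have degree at least two and satisfy Assumption 1, and let $0<a<a_0$. The network is identifiable in $\mathcal F_P$ if and only if every node has a path to a measured node.

*Proof.* Necessity is Proposition 1. If $F_i=\tilde F_i$ and $j\in\mathcal N_i$, Lemmas 2 and 5 show that $\tilde F_j-F_j$ is locally constant on $\Omega_i$. As in the proof of Theorem 2, the constant is unique, and it is zero. Corollary 1 applies. ∎

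Notice that two levels are sufficient whatever the degrees, and that no bound on the degrees has to be known. By Proposition 1, this is impossible without cycles.

## VI. Conclusions and future work

We have studied identifiability from finitely many input levels, among networks with fading memory. Without feedback, no edge is identifiable. Under Assumptions 1 and 2 and for small amplitudes, we obtained necessary and sufficient conditions in the classes of monotone functions and of polynomials, and a sufficient condition in the class of all analytic functions. The only property of the amplitude used in Sections III-B to V is the conclusion of Proposition 3, so the results hold at any amplitude for which that conclusion is true.

Some cases remain open. In the class $\mathcal F_Z$ with commensurable levels, one in-neighbor per unmeasured node is not enough and three are enough, but we have not settled the case of two. Example 1 shows that the rank condition cannot simply be removed, but we do not claim that it is necessary for every network. Finally, the results concern exact data and rely on analytic continuation. It would be useful to know how accurately the edges can be recovered from a finite noisy record.

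## Appendix

### A. Proof of Proposition 3

We pull back a hypothetical analytic relation along a history. We will show that it must decay faster than its gradient can.

Choose a norm on $\mathbb C^n$ with $\|A\|<\lambda<1$, and use the dual norm for row vectors. Let $B_R$ be the open ball of radius $R$, and let $|H|_R=\sup_{B_R}|H|$. For $v\in U_0^n$, define

$$L_v(z)=A(z+v),\qquad T_v(z)=a^{-1}f(a(z+v)).$$

For a word $w=(v_1,\dots,v_k)$, let $T_w=T_{v_1}\circ\dots\circ T_{v_k}$, and define $L_w$ in the same way. Choose $r\ge1$ such that $\|A\|R+\max_v\|Av\|<\lambda R$ for all $R\ge r$.

Fix $R\geq r$. For small $a$, the map $T_v$ is holomorphic near $\overline{B_R}$. As $a\to0$, it converges to $L_v$ uniformly on $B_R$, together with its derivative. Thus, for small $a$, it maps $B_R$ into $B_{\lambda R}$ and is $\lambda$-Lipschitz on $B_R$.

In this appendix we divide the histories by $a$, so that $\omega=(v_1,v_2,\dots)$ with $v_k\in U_0^n$. The limit

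$$z_a(\omega)=\lim_{k\to\infty}T_{v_1}\circ\dots\circ T_{v_k}(0)$$

is uniform in $\omega$, and $az_a$ is a continuous extension of $F$. This proves fading memory. As $a\to0$, $z_a(\omega)$ converges to $z_0(\omega)=\sum_{k\ge1}A^kv_k$. Let $K_a$ and $K_0$ be the ranges of $z_a$ and $z_0$. We have $K_a\subset\overline{B_{\lambda R}}$ and $K_0\subset B_r$. Finally, let $M=A^n$.

**Step 1: Polynomials in the linear case.** We show that a polynomial $Q(z)=Q_0(Mz)$ that vanishes on $K_0$ is zero.

Suppose that $Q$ has degree $d\geq1$. For any standard basis vectors $e_{m_1},\dots,e_{m_d}$, all the subset sums of $Ae_{m_1},A^2e_{m_2},\dots,A^de_{m_d}$ belong to $K_0$. The mixed finite difference of $Q$ along these $d$ vectors is therefore zero. This difference equals the value of the constant multilinear form $D^dQ$, so

$$D^dQ\,[Ae_{m_1},\dots,A^de_{m_d}]=0.$$

The form depends on each argument only through its image under $M$. For each $k$, the vectors $MA^ke_m$, $m=1,\dots,n$, span the range of $M$. Hence $D^dQ=0$, a contradiction. The case of a constant $Q$ is clear.

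By equivalence of norms in finite dimension, there is a constant $C_N$ such that all these polynomials of degree at most $N$ satisfy

$$|Q|_R\le C_NR^N\sup_{K_0}|Q|\qquad\text{for all }R\ge1.\tag{8}$$

**Step 2: Decay of relations.** Given $\kappa>0$, we show that there is an $R$ such that, for all small $a$,

$$|H\circ T_w|_R\le\kappa\,|H|_R\tag{9}$$

for every word $w$ of length $n$ and every bounded holomorphic $H$ on $B_R$ that vanishes on $K_a$.

First, let $R\geq2r$ and let $H$ vanish on $K_0$, with $|H|_R\le1$. Let $P$ be its Taylor polynomial of degree $N$ at the origin. By Cauchy's inequalities, the homogeneous part of degree $d$ of $H$ is bounded by $(\|z\|/R)^d$. Therefore

$$|P|\le2(r/R)^{N+1}\ \text{ on }K_0,\qquad|H-P|\le\frac{\lambda^{N+1}}{1-\lambda}\ \text{ on }B_{\lambda R}.$$

The map $L_w$ has linear part $M$, and it sends $K_0$ into $K_0$ and $B_R$ into $B_{\lambda R}$. Applying (8) to $P\circ L_w$ gives

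$$|H\circ L_w|_R\le\frac{2C_Nr^{N+1}}{R}+\frac{\lambda^{N+1}}{1-\lambda}.$$

Choose $N$, and then $R$, so that the right-hand side is at most $\kappa/2$.

Now suppose that (9) fails along a sequence $a\to0$, for functions $H_a$ with $|H_a|_R=1$. After passing to a subsequence, the word $w$ is fixed and, by Montel's theorem, $H_a$ converges locally uniformly to a function $H$ with $|H|_R\le1$. This limit vanishes on $K_0$. Since $T_w\to L_w$ uniformly with values in $B_{\lambda R}$, we get $|H\circ L_w|_R\ge\kappa$, a contradiction.

**Step 3: Lower bound for gradients.** The map $\xi\mapsto\xi M$ is injective on the row space of $M$, since $\operatorname{rank}M^2=\operatorname{rank}M$. By Assumption 1, it is also injective on the row vectors supported in any one $\mathcal N_i$. Choose $\gamma>0$ such that $\|\xi M\|\ge2\gamma\|\xi\|$ on all these subspaces, and let

$$\mathcal C=\{\xi:\|\xi M\|\ge\gamma\|\xi\|\}.$$

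Let $\xi\in\mathcal C$ and $\|\Pi-M\|\le\eta$. Then $\xi\Pi=\xi M+e$ with $\|e\|\le(\eta/\gamma)\|\xi M\|$. Since $\xi M$ is in the row space of $M$,

$$\|\xi\Pi M\|\ge\Big(2\gamma-\frac{\eta\|M\|}{\gamma}\Big)\|\xi M\|,\qquad\Big|\,\|\xi\Pi\|-\|\xi M\|\,\Big|\le\frac\eta\gamma\|\xi M\|.$$

For a sufficiently small $\eta$, which depends only on $\gamma$ and $M$, it follows that

$$\xi\Pi\in\mathcal C,\qquad\|\xi\Pi\|\ge\tfrac{\gamma}{2}\|\xi\|.\tag{10}$$

**Step 4: Conclusion.** Apply Step 2 with $\kappa=\gamma/4$, which fixes $R$. Choose $a_0$ so that, for $a<a_0$, the preceding properties hold and $\|T_w'-M\|\le\eta$ on $B_R$ for all words $w$ of length $n$.

Let $S=\mathcal N_i$, and suppose that a nonzero $\Psi$ as in Definition 4 vanishes on $F_S(O)$. Some partial derivative of $\Psi$ does not vanish identically on $F_S(O)$. Take one of minimal order, and replace $\Psi$ by a derivative of one order less from which it is obtained. Then $\Psi$ still vanishes on $F_S(O)$, and $\nu=\nabla\Psi(F_S(\omega))\ne0$ for some $\omega\in O$. Viewed as a row vector supported in $S$, $\nu$ belongs to $\mathcal C$.

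Split $\omega$ into consecutive words $w_1,w_2,\dots$ of length $n$, and set

$$H_k(z)=\Psi\Big(a\,\big(T_{w_1}\circ\dots\circ T_{w_k}(z)\big)_S\Big).$$

The sets $T_{w_1}\circ\dots\circ T_{w_k}(B_R)$ shrink to $z_a(\omega)$, and $\Psi$ extends holomorphically near $F_S(\omega)$. Hence $H_k$ is bounded and holomorphic on $B_R$ for large $k$. For large $k$, every history beginning with $w_1\dots w_k$ belongs to $O$, so $H_k$ vanishes on $K_a$. Since $H_{k+1}=H_k\circ T_{w_{k+1}}$, inequality (9) gives

$$|H_k|_R=O\big((\gamma/4)^k\big).$$

Let $\zeta_k=z_a(w_{k+1}w_{k+2}\dots)\in\overline{B_{\lambda R}}$. The chain rule and (10) give

$$\|\nabla H_k(\zeta_k)\|=a\,\big\|\nu\,T_{w_1}'(\zeta_1)\cdots T_{w_k}'(\zeta_k)\big\|\ge a\|\nu\|(\gamma/2)^k.$$

For large $k$, this contradicts Cauchy's estimate $\|\nabla H_k(\zeta_k)\|\le|H_k|_R/((1-\lambda)R)$. Thus $S$ is free. ∎

### B. Proof of Lemma 3

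The set $J=\{t:h(t)-c\in g(\mathbb R)\}$ is an open interval containing $I$ and $I+a$. On $J$, the function $\varphi=g^{-1}\circ(h-c)$ is analytic, has a nonvanishing derivative and extends $\theta$. We have $\varphi(t+a)=\varphi(t)+a$ on $I$, and hence on the interval $J\cap(J-a)$.

Suppose that $\beta=\sup J$ is finite. Then $|\varphi(t)|\to\infty$ as $t\uparrow\beta$, since otherwise $\beta$ would belong to $J$. But $\beta-a\in J$, so $\varphi(t)=\varphi(t-a)+a$ remains bounded, a contradiction. The infimum is treated in the same way, and $J=\mathbb R$. For each $b\in U$, the identity $\varphi(t+b)=\varphi(t)+b$ holds on $I$, and therefore everywhere. In particular, $\varphi$ is an increasing diffeomorphism of $\mathbb R$.

Let $\varphi_1,\varphi_2$ be two such extensions, with constants $c_1,c_2$. The increasing diffeomorphism $\psi=\varphi_2^{-1}\circ\varphi_1$ commutes with the translation by $a$ and satisfies

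$$h\circ\psi=h+c_2-c_1.$$

If $c_1=c_2$, then $\psi=\mathrm{id}$ because $h$ is injective. Otherwise $\psi$ has no fixed point, so the iterates of every point under $\psi$ or under $\psi^{-1}$ tend to $+\infty$. Since $(\Delta_ah)\circ\psi=\Delta_ah$, the function $\Delta_ah$ equals its limit at $+\infty$ everywhere. This contradicts Lemma 1. ∎

### C. Proof of Lemma 4

There is a $t_0$ for which the numbers $h(t_0+ka)$, $k\in\mathbb Z$, take infinitely many values modulo $a$. Otherwise, every real $t$ would satisfy one of the countably many equations

$$h(t+ka)-h(t+k'a)=ma,\qquad k,k',m\in\mathbb Z,\quad k\ne k'.$$

One of them would have uncountably many solutions and would hold identically, contrary to Lemma 1.

Fix $s$, and let $q(z)=p(g(s+a)+z)-p(g(s)+z)$. This function is analytic, has period $a$ and has zero mean. By (6), $q(h(t+a))=q(h(t))$ for all $t$. Hence $q$ takes the same value at all the points $h(t_0+ka)$, which accumulate on the circle $\mathbb R/a\mathbb Z$. It follows that $q$ is constant, and so $q=0$.

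Thus $p$ is invariant under the translation by $\Delta_ag(s)$ for every $s$. By Lemma 1, these numbers fill a nondegenerate interval. A function with an interval of periods is constant, as in [3, Lemma 3]. ∎

### D. Proof of Lemma 5

Let $d=\deg h$ and $e=\deg g$. The function $\theta$ is algebraic, so it can be continued analytically along a path in $\mathbb C$ to a right half-plane. Both identities persist, and $|\theta(t)|\to\infty$ as $t\to+\infty$. They imply

$$\frac{\Delta_ah(t)}{h(t)-c}=\frac{\Delta_ag(\theta(t))}{g(\theta(t))}.$$

The two sides are asymptotic to $ad/t$ and $ae/\theta(t)$, so $\theta(t)/t\to e/d$. The equality $g(\theta(t))=h(t)-c$ now forces $d=e$. Hence $\theta(t)/t\to1$, and $g$ and $h$ have the same leading coefficient. Comparing the terms of degree $d-1$ shows that $\theta(t)-t$ has a finite limit $\beta$.

Both $\theta(t+a)$ and $\theta(t)+a$ solve $g(z)=h(t+a)-c$, and both equal $t+a+\beta+o(1)$. For large $t$, the polynomial $g$ is injective on the disc of radius 1 centered at $t+a+\beta$, because $g'(z)/g'(t)\to1$ uniformly on this disc. The two solutions therefore coincide. Thus $\theta(t)-t$ has period $a$ for large $t$ and has a limit, so it is constant. By analytic continuation, it is constant on the original interval. ∎
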